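\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calg}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Simple Additive Approximation Scheme for the Nash Social Welfare\\ with Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider dividing $m$ indivisible goods among $n$ agents who share one additive valuation, so as to maximize the geometric mean of the values they receive. Inoue and Kobayashi proved that an additive error of $\ve v_{\max}$ can be achieved in $(nm/\ve)^{O(1/\ve)}$ time, where $v_{\max}$ is the largest utility of a good. Their proof rests on the additive scheme of Buchem et al.\ for target load balancing. We give a short, self-contained proof of the same theorem. Our algorithm groups the goods into $O(1/\ve)$ classes, replaces each utility by the average of its class, solves the averaged instance by the standard dynamic program, and redistributes the small goods in one pass. Averaging preserves the total utility, so the leading error terms cancel when they are summed over the agents.
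\end{abstract}

\section{Introduction}

\subsection{Nash Social Welfare Maximization}

Let $\cala=\{1,\dots,n\}$ be a set of agents and let $\calg=\{1,\dots,m\}$ be a set of indivisible goods. Good $j$ has the same utility $v_j>0$ for every agent, and a set $X\subseteq\calg$ has value $v(X)=\sum_{j\in X}v_j$. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ splits $\calg$ into $n$ possibly empty \emph{bundles}. Its \emph{Nash social welfare} is
\[
f_v(\pi)=\Bigl(\prod_{i\in\cala}v(\pi_i)\Bigr)^{1/n}.
\]
This is a standard objective in fair division, in part because its maximizers combine efficiency with approximate envy-freeness~\cite{CKMPSW}. Maximizing it is NP-hard already for two agents.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textsc{Identical Additive NSW}\\
\textbf{Input:} Agents $\cala$, goods $\calg$, and positive utilities $v=(v_j)_{j\in\calg}$.\\
\textbf{Output:} An allocation $\pi$ attaining $\OPT(v)=\max_{\pi}f_v(\pi)$.
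}}
\end{center}

We write $\OPT=\OPT(v)$, $v_{\max}=\max_j v_j$, and $\mu=v(\calg)/n$. The AM--GM inequality gives $\OPT\le\mu$.

\subsection{Our Contribution: A Simple Proof}

Inoue and Kobayashi~\cite[Theorem~1]{IK} showed how to find an allocation with Nash social welfare at least $\OPT-\ve v_{\max}$ in $(nm/\ve)^{O(1/\ve)}$ time. They also showed that their algorithm is a polynomial-time approximation scheme (PTAS) in the multiplicative sense. We prove both guarantees at once, in the following form.

\begin{theorem}\label{thm:main}
For every $0<\ve\le1$, there is a deterministic algorithm for \textsc{Identical Additive NSW} with running time $(nm)^{O(1/\ve)}$ whose output $\pi$ satisfies
\begin{equation}\label{eq:goal}
f_v(\pi)\ \ge\ \OPT-\ve\min\{v_{\max},\OPT\}.
\end{equation}
\end{theorem}

For $\ve>1$, one runs the algorithm with $\ve=1$. The time bound counts arithmetic operations and comparisons. On rational input, all numbers computed have polynomial length.

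Our contribution is the proof. The algorithm of~\cite{IK} guesses the bundle values of an optimal allocation and realizes them approximately by a theorem of Buchem et al.~\cite[Theorem~12]{BRVW}. That theorem requires a mixed-integer relaxation, a structure lemma for its solutions, a dynamic program that solves it approximately, and a two-stage local search for rounding. We need neither the guessing nor that theorem. Our analysis consists of one exchange argument (Lemma~\ref{lem:opt}) and one estimate (Lemma~\ref{lem:transfer}), and it uses no outside result beyond elementary inequalities.

\subsection{Related Work: PTAS and Additive PTAS}

The first PTAS for our problem is due to Nguyen and Rothe~\cite{NR}, who built on the scheduling scheme of Alon et al.~\cite{AAWY}. We follow the same classical outline: remove the very large goods, reduce the number of distinct utilities, solve the new instance exactly, and treat the small goods by their total value. The dynamic program we use is also standard. For the Nash social welfare it appears in the work of Garg et al.~\cite{GHMV}, whose PTAS runs in $m^{O(1/\ve^2)}$ time and allows weighted agents.

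Additive PTASs were introduced by Buchem et al.~\cite{BRVW}. We borrow their use of $O(1/\ve)$ size classes of equal width. They do not round within a class, but keep track of the average size of each class on each machine. Jansen, Ohnesorge, and Schumacher~\cite{JOS} recently solved the same relaxation in fixed-parameter time, doubly exponential in $1/\ve$. Their additive schemes for scheduling retain the rounding algorithm of~\cite{BRVW}.

Two further ingredients are known. First, with identical additive valuations, an optimal allocation of positive welfare is envy-free up to any good (EFX); see, e.g.,~\cite{Alek}. Barman et al.~\cite{BKV} used the EFX property to analyze a greedy algorithm. Second, the Nash social welfare loses only a second-order amount when the bundle values are nearly equal; Yang et al.~\cite{YCKWLC} quantify this for instances in which all goods are small. The step that we have not seen elsewhere is to combine these two facts to bound the effect of replacing utilities by class averages.

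\subsection{Technical Highlights}

Rounding appears unsuitable for an additive guarantee, as pointed out in~\cite{BRVW}. A bundle may contain many goods, and an error of $\ve v_{\max}$ per good can add up to far more than $\ve v_{\max}$. We allow this to happen, and control only the combined effect on all agents.

Suppose that the bundle values $x_i$ of an optimal allocation change by $d_i$. To first order, $\sum_i\ln x_i$ changes by $\sum_i d_i/x_i$. If the rounding preserves the total utility, then $\sum_i d_i=0$. With $t=\min_i x_i$, we therefore have
\[
\sum_i\frac{d_i}{x_i}=-\sum_i\frac{d_i(x_i-t)}{t\,x_i}.
\]
In a bundle of $k$ goods, the error $d_i$ may grow linearly with $k$, but the EFX property gives $x_i-t\le x_i/k$. The two factors of $k$ cancel. To keep the second-order term small as well, we redistribute the goods of utility below about $\sqrt{\ve v_{\max}\mu}$.

This argument needs $v_{\max}<\mu$. In the opposite case, (\ref{eq:goal}) is a purely multiplicative guarantee, and it follows by induction after a largest good is removed.

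Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:analysis} proves its guarantee.

\section{Description of the Algorithm}\label{sec:alg}

\subsection{Preprocessing}

We begin with the facts that we need about optimal allocations. They are known (compare \cite{AAWY,BKV,IK}), and all of them come from a single exchange.

\begin{lemma}\label{lem:opt}
Consider any instance with $m\ge n$. Let $\pi$ be an optimal allocation and let $t=\min_i v(\pi_i)$.
\begin{itemize}
\item[\textup{(a)}] We have $v(\pi_i)-t\le v_j$ for every agent $i$ and every $j\in\pi_i$.
\item[\textup{(b)}] A good $j$ with $v_j\ge\mu$ is alone in its bundle.
\item[\textup{(c)}] If $v_{\max}<\mu$, then $t\ge\mu/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $m\ge n$, all bundle values are positive. If $v(\pi_i)-t>v_j$, move $j$ to a bundle of value $t$. The product of the two bundle values grows by $v_j(v(\pi_i)-t-v_j)>0$, contrary to optimality.

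(b) If $\pi_i$ contains $j$ and another good $l$, then $v(\pi_i)>\mu$ and hence $t<\mu$. But (a) gives $t\ge v(\pi_i)-v_l\ge v_j\ge\mu$.

(c) Some bundle has value $x\ge\mu>v_{\max}$. It contains at least two goods, so one of them has utility at most $x/2$. By (a), $t\ge x/2\ge\mu/2$.
\end{proof}

Part (b) justifies the usual preprocessing: as long as $v_{\max}\ge\mu$, a largest good is given to one agent, and both leave the instance. Algorithm~\ref{alg:all} states this recursively.

\begin{algorithm}[H]
\caption{\textsc{MaxNashWelfare}}\label{alg:all}
\begin{algorithmic}[1]
\If{$n=1$ or $m<n$}
  \State Give all goods to agent $1$.
\ElsIf{$v_{\max}\ge\mu$}
  \State Give a good of utility $v_{\max}$ to agent $n$, and recurse on the other agents and goods.
\Else
  \State Allocate the goods by \textsc{MainProcedure}.
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Main Procedure}\label{sec:main}

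Suppose that $v_{\max}<\mu$, which implies $m>n$. Scale the utilities so that $\mu=1$, and set
\[
\theta=\frac{\sqrt{\ve v_{\max}}}{6}\le\frac16 .
\]

\paragraph{Averaging.}
Call a good $j$ \emph{small} if $v_j\le\theta$, and \emph{large} otherwise. The set $S$ of small goods forms one class. The large goods are divided into classes according to the integer $\lceil v_j/\theta^2\rceil$. The number $K$ of nonempty classes is thus at most $\lceil36/\ve\rceil+1$. Let $w_j$ be the average utility of the class containing $j$. We use the notation $w(X)$, $f_w$, and $\OPT(w)$ for the instance with utilities $w$.

Averaging preserves the total of each class and stays within its range. This gives the following properties, which are symmetric in $v$ and $w$.
\begin{itemize}
\item[(P1)] $v(\calg)=w(\calg)=n$ and $v(S)=w(S)$.
\item[(P2)] If $j\in S$, then $v_j,w_j\in(0,\theta]$.
\item[(P3)] If $j\notin S$, then $v_j,w_j\in(\theta,1)$ and $|v_j-w_j|\le\theta^2$.
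\end{itemize}

\paragraph{Redistributing the small goods.}
Let $(u,u')$ be either $(w,v)$ or $(v,w)$, and let $\pi$ be an allocation. List the small goods in any fixed order. For $i=0,\dots,n$, let $P_i$ be the shortest prefix of this list such that
\[
u'(P_i)\ \ge\ b_i:=\sum_{h=1}^{i}u(\pi_h\cap S).
\]
Since $0=b_0\le\dots\le b_n=u'(S)$ by (P1), these prefixes exist and $\emptyset=P_0\subseteq\dots\subseteq P_n=S$. Hence
\[
\pi'_i=(\pi_i\setminus S)\cup(P_i\setminus P_{i-1})\qquad(i\in\cala)
\]
defines an allocation $\pi'$, which we call the \emph{transfer of $\pi$ from $u$ to $u'$}. The algorithm transfers from $w$ to $v$. The other direction is used only in the analysis.

\begin{algorithm}[H]
\caption{\textsc{MainProcedure} (for instances with $v_{\max}<\mu$)}\label{alg:main}
\begin{algorithmic}[1]
\State Scale so that $\mu=1$, and compute the class averages $w$.
\State Compute an optimal allocation $\pi$ for $w$ by dynamic programming.
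\State \Return the transfer of $\pi$ from $w$ to $v$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
\textsc{MainProcedure} can be implemented in $(nm)^{O(1/\ve)}$ time.
\end{proposition}

\begin{proof}
Under $w$, goods of the same class are interchangeable. A set of goods is therefore described by the vector $c\in\mathbb{Z}_{\ge0}^K$ that counts its members in each class. There are at most $(m+1)^K$ such vectors. Write $w(c)$ for the value of the set, and $T_i(c)$ for the largest product of bundle values when it is divided among $i$ agents. Then
\[
T_1(c)=w(c),\qquad T_i(c)=\max_{0\le a\le c}\ w(a)\,T_{i-1}(c-a)\quad(2\le i\le n),
\]
where $a$ ranges over integer vectors. Filling in this table and tracing back from the entry for $n$ agents and all goods takes $O(nK(m+1)^{2K})$ operations, and $K=O(1/\ve)$. The other steps take $O(mK+n)$ operations. No square root is computed, because $j$ is small exactly when $v_j^2\le\theta^2$.
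\end{proof}

\section{Analysis of Approximation Performance}\label{sec:analysis}

\subsection{Approximation Performance of \textsc{MainProcedure}}

We keep the setting of Section~\ref{sec:main}, so that $v_{\max}<\mu=1$. The key lemma says that an optimal allocation loses little when it is transferred in either direction.

\begin{lemma}\label{lem:transfer}
Let $(u,u')$ be $(w,v)$ or $(v,w)$. If $\pi$ is optimal for $u$, then its transfer $\pi'$ from $u$ to $u'$ satisfies
\[
f_{u'}(\pi')\ \ge\ e^{-15\theta^2}\,\OPT(u).
\]
\end{lemma}

\begin{proof}
Put $x_i=u(\pi_i)$, $t=\min_i x_i$, and $d_i=u'(\pi'_i)-x_i$. By (P1), $\sum_i d_i=0$. Under $u$, the average bundle value is $1$ and every utility is less than $1$. Thus Lemma~\ref{lem:opt}(c) gives $x_i\ge t\ge1/2$, and in particular $x_i+1\le3x_i$.

Fix an agent $i$, and let $k$ be the number of large goods in $\pi_i$. The small goods contribute
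\[
r=\bigl(u'(P_i)-b_i\bigr)-\bigl(u'(P_{i-1})-b_{i-1}\bigr)
\]
to $d_i$. Both terms in parentheses lie in $[0,\theta]$, by (P2) and the minimality of the prefixes. Hence $|r|\le\theta$. If $\pi_i$ has no small good, then $b_i=b_{i-1}$ and $r=0$.

By (P3), we have $|d_i|\le k\theta^2+|r|$ and $k\theta\le x_i$. Therefore
\begin{equation}\label{eq:second}
|d_i|\ \le\ \theta x_i+\theta\ \le\ 3\theta x_i .
\end{equation}
By Lemma~\ref{lem:opt}(a), $x_i-t\le u_j$ for every $j\in\pi_i$. Summing over the large goods gives $k(x_i-t)\le x_i$. Moreover, if $r\ne0$, then $\pi_i$ contains a small good, so $x_i-t\le\theta$. Therefore
\begin{equation}\label{eq:first}
|d_i|\,(x_i-t)\ \le\ \theta^2x_i+\theta^2\ \le\ 3\theta^2x_i .
\end{equation}

Recall that $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. By (\ref{eq:second}) and $\theta\le1/6$, this applies to $z=d_i/x_i$, and we obtain
\begin{align*}
\ln\frac{x_i+d_i}{x_i}
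&\ \ge\ \frac{d_i}{x_i}-\Bigl(\frac{d_i}{x_i}\Bigr)^2\\
&\ =\ \frac{d_i}{t}-\frac{d_i(x_i-t)}{t\,x_i}-\Bigl(\frac{d_i}{x_i}\Bigr)^2\\
&\ \ge\ \frac{d_i}{t}-6\theta^2-9\theta^2 &&\text{(by (\ref{eq:first}), $t\ge1/2$, and (\ref{eq:second})).}
\end{align*}
Now average over all agents. The terms $d_i/t$ sum to zero, which leaves $\ln\bigl(f_{u'}(\pi')/f_u(\pi)\bigr)\ge-15\theta^2$.
\end{proof}

\begin{proposition}\label{prop:main}
If $v_{\max}<\mu$, then the output of \textsc{MainProcedure} satisfies \textup{(\ref{eq:goal})}.
\end{proposition}

\begin{proof}
Inequality (\ref{eq:goal}) is invariant under scaling, so let $\mu=1$. Let $\pi'$ be the output. Applying Lemma~\ref{lem:transfer} first to $(w,v)$ and then to $(v,w)$, we get
\[
f_v(\pi')\ \ge\ e^{-15\theta^2}\OPT(w)\ \ge\ e^{-30\theta^2}\OPT(v)\ \ge\ (1-\ve v_{\max})\,\OPT,
\]
where the last step uses $e^{-z}\ge1-z$ and $30\theta^2\le\ve v_{\max}$. Both $v_{\max}$ and $\OPT$ are at most $\mu=1$, so their product is at most their minimum.
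\end{proof}

\subsection{Approximation Performance of \textsc{MaxNashWelfare}}

It remains to account for the preprocessing.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textsc{MaxNashWelfare} removes fewer than $n$ goods and calls \textsc{MainProcedure} at most once. The time bound thus follows from Proposition~\ref{prop:time}.

We prove (\ref{eq:goal}) by induction on $n$. If $n=1$ or $m<n$, every allocation is optimal. If $v_{\max}<\mu$, Proposition~\ref{prop:main} applies. In the remaining case, $m\ge n\ge2$ and $v_{\max}\ge\mu$. Let $\OPT'$ be the optimal value of the instance in the recursive call, and let $A'$ be the Nash social welfare that this call achieves. Lemma~\ref{lem:opt}(b) gives $\OPT^n=v_{\max}(\OPT')^{n-1}$, and the induction hypothesis gives $A'\ge(1-\ve)\OPT'$. Hence the output $\pi$ satisfies
\[
f_v(\pi)^n=v_{\max}(A')^{n-1}\ \ge\ (1-\ve)^{n-1}\OPT^n\ \ge\ (1-\ve)^n\,\OPT^n .
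\]
So $f_v(\pi)\ge\OPT-\ve\,\OPT$. This is (\ref{eq:goal}), because $\OPT\le\mu\le v_{\max}$.
\end{proof}

\end{document}
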